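\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Ex}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\halmos}{\hfill$\Box$}

\begin{document}

\title[GPS queues with many classes]{A randomized reduced-load equivalence for L\'evy-driven GPS queues with many equally weighted classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
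We find the stationary workload distribution of a Generalized Processor Sharing queue as the number $N$ of classes grows. The classes have equal weights and independent L\'evy inputs without negative jumps. No mean input rate exceeds the guaranteed rate, and the classes form groups, of size proportional to $N$, with identically distributed inputs. We also impose a comparability condition. It is automatic for identical classes, and it holds for compound Poisson inputs whenever the load $\rho$ keeps $N(1-\rho)$ away from zero. We prove that the workloads become conditionally independent, and that each class behaves as if it were served in isolation at its mean rate plus $\beta/\Ex$. Here $\beta$ is the spare capacity of the server and $\Ex$ is one standard exponential variable, common to all classes. The convergence is uniform over the input laws and needs no moment beyond the first. For identical classes whose input has a regularly varying tail of index in $(1,2)$, the relative error in the tail probability also vanishes, uniformly in the load and in all levels bounded away from zero.
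\end{abstract}

\maketitle

\section{Introduction}\label{s.intro}

A server shared by many traffic streams has to keep the irregular ones from harming the rest. Generalized processor sharing (GPS) \cite{PG} does so by guaranteeing each class a service rate and dividing unused capacity among the backlogged classes. The resulting performance is hard to compute, because every queue affects the service rate of every other. Transform solutions exist for two queues \cite{BI,FI}; for more queues one relies on bounds and asymptotics.

For heavy-tailed input the central asymptotic result is the \emph{reduced-load equivalence}. Let $Q_i$ be the stationary workload of class $i$, let $\mu_i$ be its mean input rate, and let $\beta$ be the capacity of the server minus the total mean input rate. Write $Q_i^\lambda$ for the workload of class $i$ when served alone at rate $\lambda$. If all classes are stable at their guaranteed rates, then under suitable tail conditions
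\begin{equation}\label{rle}
\pr(Q_i>u)\sim\pr(Q_i^{\mu_i+\beta}>u),\qquad u\to\infty .
\end{equation}
See Borst, Boxma and Jelenkovi\'c \cite{BBJ} and Lelarge \cite{Lel}. D\c{e}bicki, Liu, Mandjes and Sierpi\'nska-Tu\l acz \cite{DLMS}, whose work is our starting point, treat two classes with regularly varying L\'evy inputs. Relation \eqref{rle} expresses the protection that GPS offers: the other classes enter only through $\beta$. It concerns, however, the far tail in a system of fixed size. It does not describe the typical workload, and it does not say how large $u$ must be when the classes are numerous.

In this paper we study the whole distribution when the number $N$ of classes is large. We assume equal weights and independent L\'evy inputs with no negative jumps and with mean rates at most the guaranteed rate. Several types of traffic may be mixed, provided that each type makes up a positive fraction of the classes and that a comparability condition holds ({\bf A1}--{\bf A3} below).

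Our main result is that \eqref{rle} becomes valid at all levels once the spare capacity is divided by a standard exponential variable $\Ex$:
\begin{equation}\label{rrle}
Q_i\ \text{ is approximately distributed as }\ Q_i^{\mu_i+\beta/\Ex}.
\end{equation}
The same $\Ex$ serves for all classes, and given $\Ex$ any fixed number of workloads are asymptotically independent. The error tends to zero uniformly over all admissible input laws and loads; for identical classes every stable load is admissible. Thus the entire workload distribution of a smooth class is asymptotically insensitive to the tails of the other classes, even if these have infinite variance. For compound Poisson inputs, the law of the fraction of backlogged classes is asymptotically insensitive to all job size distributions. For identical classes with tail index in $(1,2)$ we show in addition that \eqref{rle} holds uniformly in $N$, and that \eqref{rrle} has vanishing relative error at all levels bounded away from zero.

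Heavy-traffic approximations for GPS appear in \cite{FR,RR}. Morrison \cite{Mor} derived expansions for the loss probability of many symmetric queues with exponential jobs and finite buffers, and Kortebi et al.\ \cite{KMOR} studied the number of active flows under fair queueing. Closest to our setting is the work of Baker, Hambly and Jettkant \cite{BHJ} on Brownian particles that interact through their local times; see also Atar \cite{Atar}. The critical case in \cite{BHJ} has the reflection structure of GPS. They prove propagation of chaos on finite horizons, and show that the limit equation has a one-parameter family of equilibria, among which the conserved mean selects. A stationary mixture of equilibria, also selected by the mean, was obtained for shortest-of-$d$ routing by Kalimulina \cite{Kal}.

With infinite variance every equilibrium has infinite mean, so this selection principle is lost. We replace it by an exact identity for products of smoothed scale functions, which identifies the service rate averaged over long periods. A pathwise comparison then shows that the rate does not oscillate on shorter time scales.

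Section \ref{s.model} describes the model, and Section \ref{s.main} contains the results. Section \ref{s.special} specializes them to compound Poisson and stable inputs. The proofs are in Section \ref{s.proofs}.

\section{Notation and model description}\label{s.model}

A server of capacity $c$ attends to $N\ge2$ infinite buffers. The weights are equal, so each class is guaranteed the rate $\bar c:=c/N$. The input of class $i$ during $(s,t]$ is $Z_i(s,t)=Z_i(t)-Z_i(s)$; we use the same notation for increments of other processes. The $Z_i$ are independent L\'evy processes indexed by $\R$, without negative jumps and with finite means $\mu_i=\E Z_i(1)\ge0$. Let $\sigma_i^2$ be the Gaussian coefficient of $Z_i$ and $\nu_i(x)$ the rate of its jumps larger than $x$. Then
\begin{equation}\label{kappa}
\log\E e^{-\theta(Z_i(1)-\mu_i)}=\theta\kappa_i(\theta),\qquad
\kappa_i(\theta):=\tfrac12\sigma_i^2\theta+\int_0^\infty(1-e^{-\theta x})\nu_i(x)\dd x .
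\end{equation}
Put $\kappa:=N^{-1}\sum_i\kappa_i$, $\beta:=c-\sum_i\mu_i$ and $\rho:=\sum_i\mu_i/c$. Our assumptions involve one constant $M\ge1$.

\medskip
{\bf A1}~~$\beta>0$, and $\mu_i\le\bar c$ for all $i$.

{\bf A2}~~The classes are partitioned into \emph{types}, each with at least $N/M$ members, and inputs of the same type have the same law.

{\bf A3}~~$\kappa(\theta)/\beta\le M(1+\kappa_i(\theta)/\beta)^M$ for all $i$ and all $\theta>0$.
\medskip

By {\bf A1}--{\bf A2}, the numbers $\varepsilon_i:=\bar c-\mu_i$ lie in $[0,M\beta/N]$. So the mean rates are close to one another, while the input laws may be very different. Condition {\bf A3} prevents one type from being negligible in comparison with the others. We note two cases.
\begin{itemize}
\item For identical classes, {\bf A1}--{\bf A3} hold with $M=1$ as soon as $\beta>0$.
\item For nondecreasing inputs $\kappa\le\bar c=\beta/(N(1-\rho))$, so {\bf A3} holds if $N(1-\rho)\ge1/M$.
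\end{itemize}

For compound Poisson inputs the dynamics are elementary: when $K\ge1$ classes are backlogged, each of them is served at rate $c/K$. In general the workload vector is the image of the net inputs
\[X_i(t):=Z_i(t)-\bar ct\]
under the GPS extended Skorokhod map $\Gamma$, which reproduces these dynamics in the compound Poisson case \cite[Remark 2.4, Lemma 2.5]{RR}. We need three properties of $\Gamma$ \cite[Lemma 2.3, Corollary 3.5, Theorem 3.6]{Ram}. It can be restarted from the current state at any time. The sum of its coordinates is the one-dimensional reflection of $\sum_iX_i$. Finally, it is defined on all c\`adl\`ag paths and is Lipschitz for the uniform norm on bounded intervals. Starting $\Gamma$ at times when the stationary total workload is zero defines the stationary process $Q(t)=(Q_1(t),\dots,Q_N(t))$. We write $Q_i:=Q_i(0)$.

For $\lambda>\mu_i$ and $y>0$ let
\[
Q_i^\lambda:=\sup_{t\ge0}\{Z_i(-t,0)-\lambda t\},\qquad F_i(u;y):=\pr(Q_i^{\mu_i+\beta/y}\le u).
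\]
By the Pollaczek--Khinchine formula, $F_i(\cdot\,;y)$ has Laplace--Stieltjes transform $(1+y\kappa_i(\theta)/\beta)^{-1}$. Let $\widehat F_i(u)$ be the fraction of the classes $j$ of the same type as $i$ for which $Q_j\le u$. Throughout, $\Ex$ is exponential with mean one, and $Q_i^{\mu_i+\beta/\Ex}$ denotes a variable with distribution function $\E F_i(\cdot\,;\Ex)$.

\section{Main results}\label{s.main}

\subsection{Many classes}

When $N$ is large, one expects the rate offered to a backlogged class to vary slowly. If this rate is $\bar c+\delta$, the queues should resemble independent copies of $Q_i^{\mu_i+\delta}$. For finite variances the law of $\delta$ can be guessed. With $\Sigma:=\sum_i\operatorname{Var}Z_i(1)$, the independent copies hold a total workload of about $\Sigma/(2\delta)$. The heavy-traffic approximation of the same total is $\Ex\Sigma/(2\beta)$. This suggests $\delta=\beta/\Ex$.

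For infinite variances this reasoning fails, as the total workload then typically sits in a few queues. Its conclusion nevertheless holds.

\begin{Theorem}\label{th.main}
For every $M\ge1$ there are numbers $e_N(M)$, tending to $0$ as $N\to\infty$, with the following property. In any system with $N$ classes that satisfies {\bf A1}--{\bf A3}, the vector $Q(0)$ can be coupled with $\Ex$ so that
\begin{equation}\label{main1}
\E\Big[\max_i\sup_{u}\big|\widehat F_i(u)-F_i(u;\Ex)\big|\Big]\le e_N(M).
\end{equation}
Consequently, for distinct $i_1,\dots,i_m$ and all $u_1,\dots,u_m$,
\begin{equation}\label{main2}
\Big|\pr(Q_{i_1}\le u_1,\dots,Q_{i_m}\le u_m)-\int_0^\infty e^{-y}\prod_{j=1}^mF_{i_j}(u_j;y)\dd y\Big|\le m\,e_N(M)+\frac{Mm^2}N .
\end{equation}
\end{Theorem}

For fixed input laws the approximating distribution is nondegenerate when $\beta$ is of order one, that is, when $1-\rho$ is of order $1/N$. Since the distance in \eqref{main1} is invariant under scaling, the theorem also describes identical classes at all heavier stable loads.

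\subsection{Identical classes, any number of them}

The mixture in \eqref{rrle} has transform $\E(1+\Ex\kappa_i(\theta)/\beta)^{-1}$. When $\kappa_i(\theta)/\beta$ is small this is close to $1-\kappa_i(\theta)/\beta$, because $\E\Ex=1$. This explains why $\Ex$ is invisible in \eqref{rle}. The true transform obeys the same estimate for every $N$.

\begin{Theorem}\label{th.bound}
Suppose that the classes are identical and $\beta>0$. Then for all $N\ge2$ and $\theta>0$,
\[
\frac{\kappa(\theta)}\beta-3\Big(\frac{\kappa(\theta)}\beta\Big)^{3/2}\le1-\E e^{-\theta Q_1}\le\frac{\kappa(\theta)}\beta .
\]
\end{Theorem}

\subsection{Identical classes with heavy-tailed input}

Theorem \ref{th.main} controls the body of the distribution. For regularly varying input of index in $(1,2)$, Theorem \ref{th.bound} controls the tail, and the two ranges overlap. Let $T(u):=\int_u^\infty\nu_1(x)\dd x$.

\begin{Theorem}\label{th.tail}
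Let the classes be identical, with a fixed input law such that $\pr(Z_1(1)>u)\sim u^{-\alpha}L(u)$, where $\alpha\in(1,2)$ and $L$ is slowly varying. Fix $u_0>0$.
\begin{enumerate}
\item[(i)] Along any sequence of triples $(N,\beta,u)$ with $N\ge2$, $\beta>0$, $u\ge u_0$ and $T(u)/\beta\to0$, we have $\pr(Q_1>u)\sim T(u)/\beta$. In particular, for fixed $\beta$ and uniformly in $N$,
\[
\pr(Q_1>u)\sim\frac{u^{1-\alpha}L(u)}{\beta(\alpha-1)},\qquad u\to\infty .
\]
\item[(ii)] We have
\[
\lim_{N\to\infty}\ \sup_{\beta>0}\ \sup_{u\ge u_0}\bigg|\frac{\pr(Q_1>u)}{\pr(Q_1^{\mu_1+\beta/\Ex}>u)}-1\bigg|=0 .
\]
\end{enumerate}
\end{Theorem}

\begin{Rem}
Equal weights and the absence of negative jumps are used in an essential way in Lemmas \ref{l.id} and \ref{l.V}. We obtain no rate for $e_N(M)$, and we do not prove Theorem \ref{th.tail} for $\alpha\ge2$ or for several types.
\end{Rem}

\section{Special cases}\label{s.special}

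\subsection{Compound Poisson input}

Let the jobs of class $i$ be distributed as $B_i>0$. Let $B^{\rm e}_{i,1},B^{\rm e}_{i,2},\dots$ be independent with density $\pr(B_i>x)/\E B_i$, and let $K$ be the stationary number of backlogged classes.

\begin{Proposition}\label{p.cp}
Consider systems with compound Poisson inputs that satisfy {\bf A1}--{\bf A2} with a fixed $M$. Let $N\to\infty$ and $N(1-\rho)\to\chi\in(0,\infty)$. The job size distributions are arbitrary with finite mean, and may depend on $N$. Then
\[
\pr(K>xN)\to\exp\Big(-\frac{\chi x}{1-x}\Big),\qquad 0<x<1,
\]
and, uniformly in $i$ and $u$,
\[
\pr(Q_i\le u)-\sum_{n\ge0}\E\Big[\frac{\chi\,\Ex^n}{(\chi+\Ex)^{n+1}}\Big]\,\pr(B^{\rm e}_{i,1}+\dots+B^{\rm e}_{i,n}\le u)\to0 .
\]
\end{Proposition}

\begin{proof}
Condition {\bf A3} holds after increasing $M$, and $\mu_i/\beta\to1/\chi$ uniformly in $i$. Moreover, $F_i(\cdot\,;y)$ is the workload distribution of an M/G/1 queue with load $\mu_iy/(\beta+\mu_iy)\to y/(\chi+y)$. Use \eqref{main1} at $u=0$ and \eqref{main2} with $m=1$.
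\end{proof}

The first limit is a counterpart of the classical insensitivity of the M/G/1 processor-sharing queue \cite{Kel}. The weights with $n\ge r$ in the second formula add up to $\E(\Ex/(\chi+\Ex))^r$, which behaves as $r!/\chi^r$ for large $\chi$. This agrees with the loss probability found in \cite{Mor} for exponential jobs and buffers of size $r$.

\subsection{$\alpha$-stable L\'evy input}

Now let $Z_i$ be a spectrally positive $\alpha_i$-stable motion with unit scale and mean rate $\mu_i$, where $\alpha_i\in(1,2]$. Then $\kappa_i(\theta)=\theta^{\alpha_i-1}/|\cos(\pi\alpha_i/2)|$. Write $\mathsf E_a(z):=\sum_{n\ge0}z^n/\Gamma(1+an)$ for the Mittag-Leffler function.

\begin{Proposition}
Suppose that $\beta>0$ is fixed, that the $\alpha_i$ lie in a fixed finite subset of $(1,2]$, and that {\bf A1}--{\bf A2} hold with a fixed $M$. Then, as $N\to\infty$, uniformly in $i$ and $u\ge0$,
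\[
\pr(Q_i>u)-\int_0^\infty e^{-y}\,\mathsf E_{\alpha_i-1}\big(-\beta|\cos(\pi\alpha_i/2)|\,u^{\alpha_i-1}/y\big)\dd y\to0 .
\]
\end{Proposition}

\begin{proof}
Since $\kappa(\theta)=O(1+\theta)$ and $\kappa_i(\theta)\ge\theta^{\alpha_i-1}$, condition {\bf A3} holds after increasing $M$. The law with transform $(1+\theta^a/z)^{-1}$ has tail $\mathsf E_a(-zu^a)$. Now use \eqref{main2}.
\end{proof}

For a Brownian class the limit is $2\sqrt{\beta u}\,\mathsf K_1(2\sqrt{\beta u})$, with $\mathsf K_1$ the modified Bessel function, whatever the indices of the other types.

\section{Proofs}\label{s.proofs}

We first collect four lemmas. The first is part of the Wiener--Hopf factorization for spectrally one-sided processes \cite[Section 6.5.2]{Kyp}.

\begin{Lemma}\label{l.WH}
Let $X$ be a L\'evy process with $\log\E e^{-\theta X(1)}=\theta(\delta+\kappa_0(\theta))$, where $\delta>0$ and $\kappa_0$ has the form \eqref{kappa}. Let $\tau$ be the time at which $X$ attains its supremum over $[0,\infty)$. Then, for $\theta>0$,
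\[
\E e^{-\theta\sup X}=\E e^{-\theta(\delta+\kappa_0(\theta))\tau}=\frac{\delta}{\delta+\kappa_0(\theta)} .
\]
\end{Lemma}

In particular, $F_i(\cdot\,;y)$ is the law of a subordinator with exponent $\kappa_i$ at an independent exponential time of mean $y/\beta$. Comparing two exponential laws in total variation gives
\begin{equation}\label{cont}
\sup_u|F_i(u;y)-F_i(u;y')|\le|\log(y/y')| .
\end{equation}

\begin{Lemma}\label{l.red}
It suffices to prove \eqref{main1} and Theorem \ref{th.bound} for systems with compound Poisson inputs, $\beta=1$ and $\kappa(\infty)>N$, provided that {\bf A3} is used only at points $\theta$ with $\kappa(\theta)\le N$.
\end{Lemma}

\begin{proof}
A change of the time unit makes $\beta=1$ and replaces $\kappa_i$ by $\kappa_i/\beta$. The law of $X_i$ is determined by $\varepsilon_i$ and $\kappa_i$. Fix $N$, the types and the $\varepsilon_i$, and let $\kappa_i^{(n)}\to\kappa_i$ pointwise. Then the net inputs converge weakly in the $J_1$ topology. The map $\Gamma$ is $J_1$-continuous, as it is Lipschitz and commutes with time changes.

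If the total workload vanishes somewhere in $[-t,0]$, then $Q(0)$ is obtained by starting $\Gamma$ empty at time $-t$. By Lemma \ref{l.WH}, applied to the time-reversed total net input, this has probability tending to one as $t\to\infty$, uniformly in $n$. Hence $Q^{(n)}(0)$ converges weakly to $Q(0)$, and Theorem \ref{th.bound} passes to the limit. So does \eqref{main1}: take a weak limit point of the couplings, and note that the uniform distance between distribution functions is lower semicontinuous under weak convergence.

We approximate twice. First add the same small constant to all $\sigma_i^2$. This preserves {\bf A3} and makes $\kappa$ unbounded. Next replace $Z_i$ by the compound Poisson process with jump tail $\nu_i(x\vee n^{-1})+\frac12\sigma_i^2n^2e^{-nx}$. Choose a new common $\bar c$ such that $\bar c-\varepsilon_i$ exceeds the mean of this process for each $i$. Supply the missing mean by exponential jumps, so small that they add at most $\theta/n$ to $\kappa_i^{(n)}(\theta)$. Then $\kappa_i^{(n)}\to\kappa_i$ locally uniformly. For large $n$ the set $\{\kappa^{(n)}\le N\}$ lies in a fixed bounded interval, on which {\bf A3} holds with $M+1$ in place of $M$.
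\end{proof}

Up to the end of Section \ref{ss.bound} we consider only systems as in Lemma \ref{l.red}. Put
\[
k_i(\theta):=\varepsilon_i+\kappa_i(\theta)=\bar c-\int_0^\infty e^{-\theta x}\nu_i(x)\dd x,\qquad k:=\frac1N\sum_ik_i=\frac1N+\kappa .
\]
These functions are nonnegative, increasing and concave, and $k_i\le Mk$ by {\bf A2}. Let $K$ be the number of backlogged classes. A backlogged class is served at rate $\bar c+D$, where $D:=c/K-\bar c$ if $K\ge1$ and $D:=0$ if $K=0$. We have
\begin{equation}\label{D}
\bar c(N-K)=KD+c\ind{K=0},\qquad c\,\pr(K=0)=\beta=1 .
\end{equation}
The generator of $Q$ is
\[
\cA G(q)=\sum_i\int_0^\infty\partial_iG(q+x\mathbf e_i)\,\nu_i(x)\dd x-(\bar c+D(q))\sum_{i:q_i>0}\partial_iG(q),
\]
and $\E\cA G(Q)=0$ for the bounded, Lipschitz, piecewise smooth functions used below. For a function $w$ on $\R$ let
\[
\cL_iw(v):=\bar cw'(v)-\int_0^\infty w'(v-x)\nu_i(x)\dd x,\qquad G_v:=\prod_{i=1}^N\frac{w(v-Q_i)}{w(v)} .
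\]
The next lemma shows that, on these products, the interaction between the queues acts as a derivative in $v$.

\begin{Lemma}\label{l.id}
Let $w$ be nondecreasing, bounded away from zero, Lipschitz on every left half-line, and continuously differentiable except possibly at $0$. At every $v$ where $w$ is differentiable,
\begin{equation}\label{id}
\frac{w'(v)}{w(v)}=\E\Big[G_v\sum_i\frac{\cL_iw}w(v-Q_i)\Big]+\E[D\,\partial_vG_v].
\end{equation}
If $w$ is also bounded, then
\begin{equation}\label{idint}
\log\frac{w(\infty)}{w(0)}-\E[D(1-G_0)]=\lim_{x\to\infty}\E\int_0^xG_v\sum_i\frac{\cL_iw}w(v-Q_i)\dd v .
\end{equation}
\end{Lemma}

\begin{proof}
With $g:=w'/w$,
\[
\frac{\cA G_v}{G_v}=\sum_i\frac{\cL_iw}w(v-Q_i)-\bar c(N-K)g(v)+D\sum_{i:Q_i>0}g(v-Q_i).
\]
By \eqref{D}, the last two terms add up to $D\,\partial_v\log G_v-cg(v)\ind{K=0}$. Multiply by $G_v$ and take expectations to get \eqref{id}. Integration gives \eqref{idint}, since $D$ is bounded, $G_v\le1$, and $G_v\to1$ as $v\to\infty$.
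\end{proof}

We apply this to functions built from the scale function $W$ of the average net input. This is the nondecreasing function that vanishes on $(-\infty,0)$ and has Laplace transform $1/(\theta k(\theta))$. It satisfies $W(\infty)=N$. It is log-concave, because its logarithmic right derivative at $x>0$ is the excursion measure of the set of excursions higher than $x$ \cite[Section 8.2]{Kyp}.

\begin{Lemma}\label{l.V}
For $\theta>0$ let $V_\theta(v):=\int_0^\infty W(v+x)\theta e^{-\theta x}\dd x$. This function is nondecreasing, log-concave, Lipschitz, and continuously differentiable off $0$. It equals $e^{\theta v}/k(\theta)$ for $v\le0$, and $V_\theta(\infty)=N$. For $v\ne0$,
\begin{equation}\label{LV}
\frac1N\sum_i\cL_iV_\theta(v)=\theta e^{\theta v}\ind{v<0},\qquad|\cL_iV_\theta(v)|\le Mk(\theta)V_\theta'(v).
\end{equation}
\end{Lemma}

\begin{proof}
Convolution preserves log-concavity, and the stated values follow from the definition of $W$. With $\nu:=N^{-1}\sum_i\nu_i$, Laplace transforms show that $\bar cW-W*\nu=\mathbf 1_{[0,\infty)}$. So $W$ is continuous off $0$, and the regularity follows from $V_\theta'=\theta(V_\theta-W)$. Also $\bar cV_\theta(v)-V_\theta*\nu(v)=e^{\theta v}\wedge1$, and differentiation gives the identity in \eqref{LV}.

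From $V_\theta'(v)=\int_{(v,\infty)}\theta e^{-\theta(y-v)}W(\mathrm dy)$ we get $V_\theta'(v-x)\ge e^{-\theta x}V_\theta'(v)$ for $x\ge0$. Hence $\cL_iV_\theta\le k_i(\theta)V_\theta'\le Mk(\theta)V'_\theta$. As $\sum_j\cL_jV_\theta\ge0$, the sum of $\cL_jV_\theta$ over the type of $i$ is at least $-Nk(\theta)V_\theta'$. This sum has at least $N/M$ equal terms, which gives the lower bound.
\end{proof}

\subsection{Proof of Theorem \ref{th.main}}

Fix $M$ and take an arbitrary sequence of systems as in Lemma \ref{l.red}, with $N\to\infty$. We must couple $Q(0)$ with $\Ex$ so that the left side of \eqref{main1} tends to zero. Constants $C$ may depend on $M$ and on fixed auxiliary parameters, but not on the system. We abbreviate `with probability tending to one' to w.h.p.

Let $\gamma:=1/25$. Define $\theta_0>\theta_1>\theta_2$ and three time scales by
\[
k(\theta_0)=N^\gamma,\quad k(\theta_1)=N^{-\gamma},\quad k(\theta_2)=N^{-1/2};\qquad
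a:=\frac1{\theta_0},\quad A:=\frac{N^\gamma}{\theta_1},\quad b:=\frac{N^{-\gamma}}{\theta_2}.
\]
Concavity gives $k(s\theta)\le sk(\theta)$ for $s\ge1$, so that
\begin{equation}\label{scales}
a/A\le N^{-3\gamma},\qquad A/b\le N^{3\gamma-1/2},\qquad k(1/b)\le N^{\gamma-1/2}.
\end{equation}
For $l=1,2$ consider the following smoothed count of the long queues:
\[
Y_l(t):=\frac1{Nk(\theta_l)}\sum_i\big(1-e^{-\theta_lQ_i(t)}\big),\qquad Y:=Y_2(0).
\]
A direct computation with \eqref{D} gives
\begin{equation}\label{dyn}
\cA Y_l=\theta_l(DY_l-1+R_l),\qquad
R_l:=\frac{\sum_ik_i(\theta_l)(1-e^{-\theta_lQ_i})+c\ind{K=0}}{Nk(\theta_l)}\ge0 .
\end{equation}
In particular $\E[DY_l]+\E R_l=1$. Let $\cM_l$ be the martingale part of $Y_l$. Since $\int_0^\infty2\theta e^{-\theta x}(1-e^{-\theta x})\nu_i(x)\dd x\le2\theta k_i(\theta)$,
\begin{equation}\label{qv}
\frac{\mathrm d}{\mathrm dt}\langle\cM_l\rangle\le\frac{2\theta_l}{Nk(\theta_l)}=o(\theta_l).
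\end{equation}
Doob's inequality and $\theta_2b\to0$ now show that $Y_2$ hardly moves during a period of length $b$:
\begin{equation}\label{slow}
\E\sup_{-b\le t\le0}|Y_2(t)-Y|\to0 .
\end{equation}
The exponential law enters through the next lemma.

\begin{Lemma}\label{l.exp}
For $l=1,2$, the variable $Y_l(0)$ converges in law to $\Ex$, and $\E R_l\to0$. Moreover, $\E[D|Y_1-Y_2|]\to0$.
\end{Lemma}

\begin{proof}
Fix $z_1,z_2>0$, write $V_l:=V_{\theta_l}$, and take $w:=1+(z_1V_1+z_2V_2)/N$. Then $w(\infty)=1+z_1+z_2$ and $w(0)\to1$. We bound the integral in \eqref{idint} for every value of $Q$. Put
\[
H_v:=-\log G_v,\qquad\Psi_v:=\sum_i\int_{v-Q_i}^v\frac{\cL_iw}w(s)\dd s .
\]
By \eqref{LV}, $|\Psi_v|\le MN^{-\gamma}H_v$, and for $v>0$ the integrand in \eqref{idint} equals $-G_v\,\partial_v\Psi_v$. Integrating by parts, we bound the absolute value of the integral by
\begin{equation}\label{parts}
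MN^{-\gamma}\Big(1+\int_0^xH_ve^{-H_v}|\partial_vH_v|\dd v\Big)
\le2MN^{-\gamma}\Big(1+\int_0^\infty H_ve^{-H_v}(\partial_vH_v)^+\dd v\Big).
\end{equation}
Here we used that $|\int_0^xH_ve^{-H_v}\partial_vH_v\dd v|\le1$. Now $H_v=-\sum_i\log(1-f_i(v))$, where
\[
f_i(v):=\sum_{l=1}^2\frac{z_lV_l(v)}{Nw(v)}\Big(1-\frac{V_l(v-Q_i)}{V_l(v)}\Big)\le1-\frac1{w(\infty)} .
\]
The bracket is nonincreasing in $v$ by log-concavity, and so is $1/w$. With $\ell:=(\log V_1V_2)'$ we obtain $f_i'\le\ell f_i$, and therefore $\partial_vH_v\le w(\infty)\ell(v)H_v$. Also $H_v^2e^{-H_v}\le1$ and $\int_0^\infty\ell=\sum_l\log(Nk(\theta_l))\le2\log N$. Thus \eqref{parts} is $O(N^{-\gamma}\log N)$, and $\E[D(1-G_0)]\to\log(1+z_1+z_2)$.

Write $\zeta:=z_1Y_1+z_2Y_2$. We have $\sum_if_i(0)=\zeta/w(0)$ and $f_i(0)\le1-1/w(0)$, whence $e^{-\zeta}\le G_0\le e^{-\zeta/w(0)}$. As $\E[D\zeta]\le z_1+z_2$, it follows that
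\[
\E\big[D(1-e^{-z_1Y_1-z_2Y_2})\big]\to\log(1+z_1+z_2).
\]
Both sides are smooth and concave in $(z_1,z_2)$, so the derivatives converge too:
\begin{equation}\label{LT}
\E\big[DY_l\,e^{-z_1Y_1-z_2Y_2}\big]\to\frac1{1+z_1+z_2},\qquad l=1,2 .
\end{equation}
The two measures $\E[DY_l;(Y_1,Y_2)\in\cdot\,]$ have mass at most one. By \eqref{LT} they converge weakly to the law of $(\Ex,\Ex)$. So their masses tend to one, that is, $\E R_l\to0$. Integrating the bounded function $|y_1-y_2|/(y_1+y_2)$ against their sum gives $\E[D|Y_1-Y_2|]\to0$.

Finally, Taylor's formula and \eqref{qv} give $\cA e^{-zY_l}=-ze^{-zY_l}\cA Y_l+o(\theta_l)$, uniformly in the state. Taking expectations, we get $\E e^{-zY_l}=\E[DY_le^{-zY_l}]+o(1)\to1/(1+z)$.
\end{proof}

Define the cumulative excess service $S$, and the service $U_i$ left unused by class $i$, by
\[
S(s,t):=\int_s^tD(x)\dd x,\qquad U_i(s,t):=\int_s^t(\bar c+D(x))\ind{Q_i(x)=0}\dd x .
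\]
Then $Q_i$ is the one-dimensional reflection of $X_i-S$, with regulator $U_i$. By \eqref{D},
\begin{equation}\label{balance}
\frac1N\sum_iU_i(s,t)=S(s,t)+\bar c\int_s^t\ind{K(x)=0}\dd x .
\end{equation}
We aim to show that $S$ is nearly linear with slope $1/Y$. Put $I(s,t):=\int_s^tY_2\dd S$, and call a sequence $r=r_N>0$ \emph{regular} if $I(-r,0)/r\to1$ in $L^1$. Since $\E I(-r,0)\le r$, it is enough for this that $(1-I(-r,0)/r)^+\to0$ in probability.

\begin{Lemma}\label{l.clock}
If $\theta_1r\to\infty$, then $r$ is regular. If $r$ is regular and $r'/r\to\infty$, then
\begin{equation}\label{clock}
\sup_{0\le t\le b}\frac{|S(-t,0)-t/Y|}{t+r'}\to0\quad\text{in probability.}
\end{equation}
In particular, \eqref{clock} holds with $r'=A$.
\end{Lemma}

\begin{proof}
By \eqref{dyn},
\[
\frac1r\int_{-r}^0Y_1\dd S=1-\frac1r\int_{-r}^0R_1\dd t+\frac{Y_1(0)-Y_1(-r)-\cM_1(-r,0)}{\theta_1r}.
\]
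If $\theta_1r\to\infty$, this tends to one in probability by \eqref{qv} and Lemma \ref{l.exp}. The same lemma lets us replace $Y_1$ by $Y_2$ on the left, which proves the first claim.

For regular $r$ and $\eta>0$, the maximal ergodic inequality gives
\[
\pr\Big(\sup_{n\ge1}\Big|\frac{I(-nr,0)}{nr}-1\Big|>\eta\Big)\le\frac1\eta\,\E\Big|\frac{I(-r,0)}r-1\Big|\to0 .
\]
By monotonicity, w.h.p.\ $|I(-t,0)-t|\le\eta(t+r)+r$ for all $t\ge0$. Now \eqref{slow} and the tightness of $1/Y$ give \eqref{clock}. For the last claim take $r=N^{\gamma/2}/\theta_1$.
\end{proof}

For fixed $\delta>0$, let $\tau_i^\delta$ be the value of $t$ at which the supremum defining $Q_i^{\bar c+\delta}$ is attained. Define a set of exceptional classes by
\[
\cB_\delta:=\{i:\ Q_i(-b)>\delta b/4\ \text{ or }\ X_i(-b,-2A)>\delta b/4\}.
\]
If $S(-b,-2A)>\delta b/2$, every queue outside $\cB_\delta$ is empty at some time in $[-b,-2A]$. The fraction of classes that meet the first condition is at most $CN^\gamma k(\theta_2)Y_2(-b)$. The second condition has probability at most $\pr(Q_i^{\bar c+\delta/8}>\delta b/8)$. By Lemma \ref{l.WH} with $\theta=1/b$, both this probability and $\pr(\tau_i^\delta>b)$ are at most $Ck(1/b)$. Hence, by \eqref{scales},
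\begin{equation}\label{bad}
|\cB_\delta|/N=O_\pr(N^{\gamma-1/2}),\qquad\max_i\pr(\tau_i^\delta>b)\to0 .
\end{equation}

A typical queue reacts to $S$ on scales far below $A$, and the ratio $A/a$ can be arbitrarily large. The next lemma bridges this gap.

\begin{Lemma}\label{l.short}
The sequence $r:=a\sqrt{\log N}$ is regular.
\end{Lemma}

\begin{proof}
Fix $0<\eta<\delta$. Let $S^*$ be the deterministic function on $(-\infty,0]$ with derivative $\delta-\eta(t+3A)^+/(3A)$. Consider the independent queues
\[
Q_i^*(t):=\sup_{s\le t}\{X_i(s,t)-S^*(s,t)\},
\]
with regulators $U_i^*$, and put $\bar U:=N^{-1}\sum_iU_i^*$. We show that these queues leave more service unused than $S^*$ supplies. By \eqref{balance}, this prevents $S$ from lagging behind $S^*$ for long.

\smallskip
\emph{Step 1: the margin.} We claim that, for large $N$ and with $m_N:=N^{-2\gamma}/C$,
\begin{equation}\label{margin}
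\E\bar U(s,t)\ge S^*(s,t)+m_N(t-s),\qquad-2A\le s\le t\le0 .
\end{equation}
Indeed, $\E U_i^*(s,t)-S^*(s,t)=\varepsilon_i(t-s)+\E[Q_i^*(t)-Q_i^*(s)]$, the last difference being integrable. The variable $\widetilde Q_i(t):=\sup_{x\ge0}\{X_i(-x,0)-S^*(t-x,t)\}$ has the law of $Q_i^*(t)$ and is nondecreasing in $t$. Truncating all four variables at a level that tends to infinity shows that
\[\E[Q_i^*(t)-Q_i^*(s)]=\E[\widetilde Q_i(t)-\widetilde Q_i(s)].\]
Since $\delta x-S^*(s-x,s)$ is nondecreasing in $x$, the supremum defining $\widetilde Q_i(s)$ may be restricted to $x\ge\tau_i^\delta$. Also $S^*(s-x,s)-S^*(t-x,t)\ge\eta(t-s)(x\wedge A)/(3A)$. Therefore
\[
\widetilde Q_i(t)-\widetilde Q_i(s)\ge\frac{\eta(t-s)}{3A}\,(\tau_i^\delta\wedge A).
\]
With $q_i:=\theta_1(\delta+k_i(\theta_1))$ we have $q_iA\ge1$ for large $N$, and Lemma \ref{l.WH} gives
\[
\E(\tau_i^\delta\wedge A)\ge\frac{\E(1-e^{-q_i\tau_i^\delta})}{q_i}\ge\frac{AN^{-\gamma}\kappa_i(\theta_1)}{(\delta+M)^2}.
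\]
Average over $i$ and use $\kappa(\theta_1)=N^{-\gamma}-N^{-1}$ to obtain \eqref{margin}.

\smallskip
\emph{Step 2: the errors.} For an interval $\cJ\subset[-2A,0]$ put
\[
\omega(\cJ):=\sup_{s,t\in\cJ}|\bar U(s,t)-\E\bar U(s,t)|+\frac1N\sum_{i\in\cB_\delta}U_i^*(\cJ)+\bar c\int_\cJ\ind{K=0}\dd t .
\]
We claim that, uniformly over all families of disjoint intervals of length at least $a$,
\begin{equation}\label{errors}
\sum_\cJ\omega(\cJ)=O_\pr(AN^{3\gamma/2-1/4}).
\end{equation}
Cover $[-2A,0]$ by $O(A/a)$ consecutive blocks of length $a$. On one block,
\[
U_i^*(s,s+a)\le(\delta+k_i(\theta_0))a+\sup_{t\ge0}\{-X_i(s,s+t)-k_i(\theta_0)t\}.
\]
By the exponential martingale, the supremum exceeds $x$ with probability at most $e^{-\theta_0x}$. So $U_i^*(s,s+a)$ has $L^2$-norm at most $CaN^\gamma$. Split the block into $\lceil N^{1/3}\rceil$ pieces on which the continuous function $\E\bar U$ has equal increments. Use independence at the dividing points and monotonicity between them. This shows that the first term of $\omega$, evaluated on a block, has mean at most
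\[CaN^\gamma\big(N^{-1/3}+(N^{1/3}/N)^{1/2}\big)=2CaN^{\gamma-1/3}.\]
The interior of a block meets at most two intervals of the family. So the first terms add up to $O_\pr(AN^{\gamma-1/3})$.

By Cauchy--Schwarz and \eqref{bad}, the second terms add up to at most
\[
\Big(\frac{|\cB_\delta|}N\Big)^{1/2}\Big(\frac1N\sum_iU_i^*(-2A,0)^2\Big)^{1/2}=O_\pr(N^{\gamma/2-1/4}\cdot AN^\gamma).
\]
The third term, evaluated on $[-2A,0]$, has mean $2A/N$ by \eqref{D}. This proves \eqref{errors}.

\smallskip
\emph{Step 3: the comparison.} Define the lag of $S$ behind $S^*$ by
\[
\Delta(t):=\max_{-b\le s\le t}\{S^*(s,t)-S(s,t)\}.
\]
It is continuous and increases at rate at most $\delta$. Let $\Omega_N$ be the event that $S(-b,-2A)>\delta b/2$ and that $S(s,-A)>\delta(-A-s)$ for all $s\in[-b,-2A]$. By Lemma \ref{l.clock} with $r'=A$,
\begin{equation}\label{Omega}
\pr(\Omega_N^c,\ 1/Y>\delta+\eta)\to0 .
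\end{equation}
Work on $\Omega_N$. The maximum defining $\Delta(-A)$ is attained at some $t_0\in(-2A,-A]$, and $\Delta(t_0)=0$. Let $\cJ=(s,s')$ be a component of $\{\Delta>0\}\cap(t_0,0)$. Then $\Delta(s)=0$, and $\Delta(t)=S^*(s,t)-S(s,t)$ on $[s,s']$.

A queue $i\notin\cB_\delta$ has been empty during $[-b,s]$, so $\Delta(s)=0$ implies $Q_i(s)\le Q_i^*(s)$. Hence, for $t\in[s,s']$,
\[
U_i(s,t)=\sup_{s\le x\le t}\{S(s,x)-X_i(s,x)-Q_i(s)\}^+\ge U_i^*(s,t)-\max_{[s,t]}\Delta .
\]
Sum over $i\notin\cB_\delta$, and use \eqref{balance} and \eqref{margin}. The result is
\begin{equation}\label{key}
m_N(t-s)\le\max_{[s,t]}\Delta-\Delta(t)+\omega(\cJ),\qquad s\le t\le s'.
\end{equation}
First take for $t$ a point where $\Delta$ is maximal on $[s,s']$. Then $t-s\le\omega(\cJ)/m_N$, so this maximum is at most $\delta\omega(\cJ)/m_N$. Next take $t=s'$, to get $s'-s\le Cm_N^{-2}\omega(\cJ)$. Let $\Lambda$ be the union of the components of length at least $a$. By \eqref{errors} and $\gamma=1/25$, its Lebesgue measure satisfies
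\begin{equation}\label{Lambda}
|\Lambda|=O_\pr(AN^{11\gamma/2-1/4})=o_\pr(A).
\end{equation}

\smallskip
\emph{Step 4: averaging.} Let $t\in[-A/2,0]$, and let $s$ be the last zero of $\Delta$ in $[t_0,t]$. On $\Omega_N$,
\[
S^*(t-r,t)-S(t-r,t)\le\Delta(t)-\Delta(t-r)\le\delta\big((t-s)\wedge r\big)\le\delta\big(a+|\Lambda\cap(t-r,t)|\big).
\]
Consider the bounded stationary process
\[\xi(t):=\big(\delta-\eta-S(t-r,t)/r\big)^+\ind{1/Y_2(t)>\delta+2\eta}.\]
On $\Omega_N$ its average over $[-A/2,0]$ is at most $\delta a/r+2\delta|\Lambda|/A$. On $\{1/Y\le\delta+\eta\}$ that average is w.h.p.\ zero, by \eqref{slow}. Thus \eqref{Omega} and \eqref{Lambda} give $\E\xi(0)\to0$, and so
\[
\pr\big(1/Y>\delta+2\eta,\ S(-r,0)<(\delta-2\eta)r\big)\to0 .
\]
This holds for all $0<\eta<\delta$, and both $Y$ and $1/Y$ are tight. Letting $\delta$ run through a fine finite grid, we find that $(1-YS(-r,0)/r)^+\to0$ in probability. By \eqref{slow}, $r$ is regular.
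\end{proof}

We now complete the proof of the theorem. By Lemmas \ref{l.clock} and \ref{l.short}, \eqref{clock} holds with $r'=h:=a\log N$. Fix $0<\delta_1<\delta_2$, and work on the event that $1/Y$ lies in a given compact subinterval of $(\delta_1,\delta_2)$. Then w.h.p.
\[
\delta_1t-h\le S(-t,0)\le\delta_2t+h,\qquad0\le t\le b .
\]
Recall that $Q_i=\sup_{t\ge0}\{X_i(-t,0)-S(-t,0)\}$.

\smallskip
\emph{Upper bound}: For large $N$ we have $S(-b,-2A)>\delta_1b/2$. So for $i\notin\cB_{\delta_1}$ the supremum may be restricted to $t\le b$, and $Q_i\le Q_i^{\bar c+\delta_1}+h$.

\smallskip
\emph{Lower bound}: If $\tau_i^{\delta_2}\le b$, then $Q_i\ge Q_i^{\bar c+\delta_2}-h$.

\smallskip
By \eqref{bad}, both bounds hold for all but $o_\pr(N)$ classes. The shift $h$ is negligible. Indeed, {\bf A3} at $\theta_0$ shows that $\min_i\kappa_i(\theta_0)$ grows at least as a power of $N$. Hence $\kappa_i(1/h)\ge\kappa_i(\theta_0)/\log N\to\infty$ uniformly in $i$. The strong Markov property at a first passage time and Lemma \ref{l.WH} then give, for each $\delta>0$,
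\[
\sup_{u\in\R}\pr(u-h<Q_i^{\bar c+\delta}\le u)\le\pr(Q_i^{\bar c+\delta}\le h)\le\frac{e\,(\delta+\varepsilon_i)}{\delta+k_i(1/h)}\to0 .
\]
Within a type the $Q_i^{\bar c+\delta}$ are i.i.d. There are at most $M$ types, each of size at least $N/M$. The Dvoretzky--Kiefer--Wolfowitz inequality therefore gives, uniformly in $i$ and $u$,
\[
F_i\big(u;(\delta_1+\varepsilon_i)^{-1}\big)-o_\pr(1)\le\widehat F_i(u)\le F_i\big(u;(\delta_2+\varepsilon_i)^{-1}\big)+o_\pr(1).
\]
By \eqref{cont}, both sides are within $\log(\delta_2/\delta_1)+o_\pr(1)$ of $F_i(u;Y)$. Cover a large compact subset of $(0,\infty)$ by finitely many such subintervals, with $\delta_2/\delta_1$ close to one. This shows that $\max_i\sup_u|\widehat F_i(u)-F_i(u;Y)|\to0$ in probability. By Lemma \ref{l.exp}, the quantile coupling of $Y$ with $\Ex$ satisfies $Y/\Ex\to1$ in probability. Another use of \eqref{cont} proves \eqref{main1}.

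For \eqref{main2}, note that in any system the workloads are exchangeable within types. So each $i_j$ may be replaced by a random member of its type, drawn without replacement. Drawing with replacement changes the probability by at most $Mm^2/N$ and turns it into $\E\prod_j\widehat F_{i_j}(u_j)$. Now apply \eqref{main1}. \halmos

\subsection{Proof of Theorem \ref{th.bound}}\label{ss.bound}

Fix $\theta$, and write $k=k(\theta)$ and $n:=N\kappa(\theta)$, so that $Nk=1+n$. Given $Q$, mark the classes independently, class $i$ with probability $1-e^{-\theta Q_i}$. Let $J$ be the number of marked classes. We must show that
\[n\big(1-3\sqrt{n/N}\big)\le\E J\le n .\]
Let $p\in(0,1)$ and $x:=1-p$. For $w(v)=x+pe^{\theta v}$ we have $\cL_iw=kw'$ and $G_0=\E[x^J\,|\,Q]$. Identity \eqref{id} at $v=0$, divided by $p\theta$, reads
\[
1=k\,\E[(N-J)x^J]-\E[DJx^J].
\]
Comparing coefficients of $x^j$ gives
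\begin{equation}\label{coef}
\pr(J=0)=\frac1{1+n},\qquad\E[D+k;\,J=j]=\frac{1+n}j\,\pr(J=j),\quad j\ge1 .
\end{equation}

Next take $w=x+pkV_\theta$. It agrees with the previous function on $(-\infty,0]$. It has $w(0)=1$ and $w(\infty)=1+np$, and $\cL_iw=kw'\mathbf 1_{(-\infty,0)}$ by \eqref{LV}. For $v\ge0$ we have $G_v\le\widetilde G_v:=\prod_iw((v-Q_i)\wedge0)$. So the integrand in \eqref{idint} lies between $0$ and $k\,\partial_v\widetilde G_v$, and
\[
0\le\log(1+np)-\E[D(1-x^J)]\le k\,\E(1-x^J).
\]
By \eqref{coef} and $1-x^J\le pJ$, this implies
\begin{equation}\label{sandwich}
0\le\E\Big[\frac{1-(1-p)^J}J;\,J\ge1\Big]-\frac{\log(1+np)}{1+n}\le\frac{p\,\E J}N .
\end{equation}

\emph{Upper bound}: Expand the first inequality at $p=0$. The linear terms cancel, as $\pr(J\ge1)=n/(1+n)$. The quadratic terms give $\E(J-1)^+\le n^2/(1+n)$. Hence $\E J\le n$.

\smallskip
\emph{Lower bound}: In the second inequality use $(1-(1-p)^j)/j\ge p-p^2(j-1)/2$ and $\log(1+y)\le y-y^2/2+y^3/3$. Together with $\E J\le n$ this gives
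\[
\E(J-1)^+\ge\frac{n^2}{1+n}-\frac{2n^2p}3-\frac{2n}{Np},\qquad\text{that is,}\qquad
\E J\ge n\Big(1-\frac{2np}3-\frac2{Np}\Big).
\]
If $nN>1$, take $p=(nN)^{-1/2}$. Otherwise $\E J\ge\pr(J\ge1)\ge n(1-n)\ge n(1-\sqrt{n/N})$. \halmos

\subsection{Proof of Theorem \ref{th.tail}}

We return to general $\beta$ and to the given input law. An infinitely divisible law with a regularly varying tail is tail-equivalent to its L\'evy measure \cite{EGV}. So $\nu_1(u)\sim u^{-\alpha}L(u)$ and $T(u)\sim u^{1-\alpha}L(u)/(\alpha-1)$. By Karamata's theorem,
\begin{equation}\label{kar}
\kappa(\theta)=\tfrac12\sigma_1^2\theta+\theta\int_0^\infty e^{-\theta x}T(x)\dd x\sim\Gamma(2-\alpha)\,T(1/\theta),\qquad\theta\downarrow0 .
\end{equation}

For (i) we may pass to a subsequence along which $u\to u_\infty\in[u_0,\infty]$. Put $g(x):=\beta\,\pr(Q_1>ux)/T(u)$. For fixed $s>0$, the ratio $\kappa(s/u)/T(u)$ has a finite limit by \eqref{kar}. Hence $\kappa(s/u)/\beta\to0$, and Theorem \ref{th.bound} gives
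\[
\int_0^\infty e^{-sx}g(x)\dd x=\frac{\beta\,(1-\E e^{-sQ_1/u})}{sT(u)}\sim\frac{\kappa(s/u)}{sT(u)} .
\]
By \eqref{kar}, the right side converges to the Laplace transform of a measure on $[0,\infty)$. Its density on $(0,\infty)$ is $x^{1-\alpha}$ if $u_\infty=\infty$, and $T(u_\infty x)/T(u_\infty)$ otherwise. By the continuity theorem for Laplace transforms \cite[Section XIII.1]{Fel}, $g(x)\dd x$ converges vaguely to this measure. The functions $g$ are nonincreasing, and the limiting density is continuous and equals one at $x=1$. Therefore $g(1)\to1$, which is (i).

The same argument applies to $Q_1^{\mu_1+\beta/\Ex}$, because $z-2z^2\le1-\E(1+z\Ex)^{-1}\le z$. To prove (ii), take any sequence $(N,\beta,u)$ with $N\to\infty$ and $u\ge u_0$. Along a subsequence on which $T(u)/\beta\to0$, both probabilities are equivalent to $T(u)/\beta$.

It remains to treat a subsequence on which $T(u)/\beta$ stays away from zero. The subordinator with exponent $\kappa$ makes jumps larger than $u$ at rate $T(u)$. Hence
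\[
\pr(Q_1^{\mu_1+\beta/\Ex}>u)\ge\E\,\frac{\Ex T(u)}{\beta+\Ex T(u)},
\]
which also stays away from zero. By \eqref{main2} the difference of the two probabilities tends to zero, so their ratio tends to one. \halmos

\begin{thebibliography}{99}

\bibitem{Atar} R. Atar. High-dimensional limits for reflected Brownian motion in the orthant. arXiv:2605.01958, 2026.

\bibitem{BHJ} G. Baker, B. Hambly and P. Jettkant. Particle systems and McKean--Vlasov dynamics with singular interaction through local times. arXiv:2503.08837, 2025.

\bibitem{BBJ} S. Borst, O. Boxma and P. Jelenkovi\'c. Reduced-load equivalence and induced burstiness in GPS queues with long-tailed traffic flows. \emph{Queueing Systems} 43 (2003), 273--306.

\bibitem{BI} O. Boxma and J. Ivanovs. Two coupled L\'evy queues with independent input. \emph{Stochastic Systems} 3 (2013), 574--590.

\bibitem{DLMS} K. D\c{e}bicki, P. Liu, M. Mandjes and I. Sierpi\'nska-Tu\l acz. L\'evy-driven GPS queues with heavy-tailed input. arXiv:1605.08862, 2016.

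\bibitem{EGV} P. Embrechts, C. Goldie and N. Veraverbeke. Subexponentiality and infinite divisibility. \emph{Z. Wahrsch. Verw. Gebiete} 49 (1979), 335--347.

\bibitem{FI} G. Fayolle and R. Iasnogorodski. Two coupled processors: the reduction to a Riemann--Hilbert problem. \emph{Z. Wahrsch. Verw. Gebiete} 47 (1979), 325--351.

\bibitem{Fel} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.

\bibitem{FR} K. Fendick and M. Rodrigues. A heavy-traffic comparison of shared and segregated buffer schemes for queues with the head-of-line processor-sharing discipline. \emph{Queueing Systems} 9 (1991), 163--190.

\bibitem{Kal} E. Yu. Kalimulina. Critical heavy traffic and diffusion limits for shortest-of-$d$ dynamic routing. arXiv:2611.22569, 2026.

\bibitem{Kel} F. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{KMOR} A. Kortebi, L. Muscariello, S. Oueslati and J. Roberts. Evaluating the number of active flows in a scheduler realizing fair statistical bandwidth sharing. \emph{Proc. ACM Sigmetrics} (2005), 217--228.

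\bibitem{Kyp} A. Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer, 2014.

\bibitem{Lel} M. Lelarge. Asymptotic behavior of generalized processor sharing queues under subexponential assumptions. \emph{Queueing Systems} 62 (2009), 51--73.

\bibitem{Mor} J. Morrison. Head of the line processor sharing for many symmetric queues with finite capacity. \emph{Queueing Systems} 14 (1993), 215--237.

\bibitem{PG} A. Parekh and R. Gallager. A generalized processor sharing approach to flow control in integrated services networks: the single-node case. \emph{IEEE/ACM Trans. Networking} 1 (1993), 344--357.

\bibitem{Ram} K. Ramanan. Reflected diffusions defined via the extended Skorokhod map. \emph{Electron. J. Probab.} 11 (2006), 934--992.

\bibitem{RR} K. Ramanan and M. Reiman. The heavy traffic limit of an unbalanced generalized processor sharing model. \emph{Ann. Appl. Probab.} 18 (2008), 22--58.

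\end{thebibliography}

\end{document}
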